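# Improving on the Average of Dependent Gaussian Curves: A Dichotomy for the Mean and Its Derivative

Claude

*Autonomous unpublished manuscript*

We observe $m$ curves from a stationary Gaussian sequence at $n\ge6$ common points. The covariance is nonsingular but unknown, and only a bound $a(k)\downarrow0$ on the strong mixing coefficients is given. Once $m$ exceeds a threshold depending only on $a$, the average can be improved in quadratic risk, for every mean and covariance, either as an estimate of the mean curve or as an estimate of its numerical derivative. A single estimated curve can do both if and only if $a(k)=0$ for some $k$.

## 1. INTRODUCTION

When several curves are recorded at the same points, their mean can be estimated by averaging. It is natural to ask whether any further smoothing can be justified when nothing is known about the correlation of the errors. Consider the model

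$$Y^{(j)}(x_i)=g(x_i)+e^{(j)}(x_i),\qquad 1\le i\le n,\quad 1\le j\le m. \tag{1.1}$$

Hart and Wehrly [13] studied kernel estimates in this setting. Fraiman and Pérez Iribarren [11] assumed almost nothing about the correlation within a curve, and only $\alpha$-mixing between curves. They estimated $g$ by smoothing the average. For $g'$ they smoothed the numerical derivative of the average, and did not differentiate their estimate of $g$. Their limit laws are those of the unsmoothed average, and so do not show whether anything has been gained. Optimal rates for independent curves were found later by Cai and Yuan [8] and by Berger and Holzmann [4].

We consider the finite sample question. Is there an estimate which is better than the average for every $g$, every covariance, and every dependence allowed by a mixing bound? If so, can the derivative of that same estimate also be better than the derivative of the average?

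The first question concerns Stein's effect [15, 22]. For a fixed quadratic loss and unknown covariance, Berger et al. [3] and Gleser [12] obtained improvements from an independent nonsingular Wishart matrix. In (1.1) this calls for independent curves, more numerous than the design points. Chételat and Wells [10] allow a singular Wishart matrix, but their loss involves the unknown covariance. Blanchard, Fermanian, and Marienwald [5] give oracle bounds for independent samples in terms of an effective dimension. For dependent Gaussian data, Taniguchi and Hirukawa [24] give asymptotic conditions on the spectral density under which the James–Stein estimate is an improvement. The second question concerns improvement under several losses at once, which Brown [7] and Shinozaki [21] studied for a known covariance structure.

We answer both questions for stationary Gaussian errors whose mixing coefficients are bounded by a sequence $a(k)\downarrow 0$.

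1. *One loss.* In every dimension at least three, the average can be improved as soon as $m\ge K$ and $a(\lfloor m/K\rfloor)\le 1/K$, where $K$ is an absolute constant. We need no mixing rate, no lower bound on the spectral density, and no relation between $m$ and $n$.

2. *Two losses, $a$ never zero.* For such $m$, two quadratic losses can be reduced together exactly when one has an eigenvalue of multiplicity at least three relative to the other. For a curve and its numerical derivative all these eigenvalues are simple. The average then cannot be improved, whatever $m\ge2$ and $n\ge2$ may be, and however small $a$ is.

3. *Two losses, $a$ eventually zero.* For large $m$, any two positive definite quadratic losses in dimension at least five can be reduced together. For independent curves, $m\ge43$ suffices.

Thus an arbitrarily weak dependence of unknown range removes Stein's effect for the pair formed by the curve and its derivative, while leaving it in force for each separately. This is a new reason for estimating the derivative separately, as was done in [11]. We know of no earlier versions of these three statements. The positive results use normality, and we have not tried to obtain constants of practical size.

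Section 2 gives the assumptions and the basic estimate. Section 3 has three parts, one for each statement above. Section 4 applies the results to curves, including fully observed ones. The Appendix constructs the weights needed in Section 2.

## 2. THE MODEL AND AN ESTIMATE FOR $g(x)$ OR $g'(x)$

Let $E$ be a Euclidean space of finite dimension $d\ge2$. We observe

$$Y^{(j)}=\theta+e^{(j)},\qquad 1\le j\le m,$$

where $m\ge2$ and $\theta\in E$ is arbitrary. Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(e^{(j)},j\le0)$ and $B\in\sigma(e^{(j)},j\ge k)$. Our assumptions are the following.

**H1.** The sequence $\{e^{(j)},j\in\mathbb Z\}$ is stationary, centered and Gaussian, and $(e^{(1)},\dots,e^{(m)})$ has a density.

**H2.** For a given nonincreasing sequence $a$, we have $\alpha(k)\le a(k)$ for all $k\ge1$.

For a self-adjoint operator $Q\ge0$, consider the losses

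$$L_0=|\delta-\theta|^2,\qquad L_1=\langle\delta-\theta,Q(\delta-\theta)\rangle .$$

An estimate $\delta$ *improves* on the average $\bar Y$ for a set of losses if its risk is never larger, for each of these losses, every $\theta$, and every error law satisfying H1 and H2, and is smaller in at least one case.

In (1.1) we take $x_1<\dots<x_n$, $E=\mathbb R^n$, $\theta=(g(x_i))_i$, and

$$|u|^2=\sum_{i=1}^np_iu_i^2,\qquad \langle u,Qu\rangle=\sum_{i=1}^{n-1}p_i'(Du)_i^2,\qquad (Du)_i=\frac{u_{i+1}-u_i}{x_{i+1}-x_i}, \tag{2.1}$$

with any positive weights $p_i,p_i'$.

Put $Z_0=\bar Y-\theta$, and let $\Sigma$ be its covariance operator. We use contrasts $Z_i=\sum_jw_{ij}Y^{(j)}$, $1\le i\le N$, with $\sum_jw_{ij}=0$, which imitate independent copies of $Z_0$.

**Lemma 2.1.** *For every $N$ there are constants $K_N$ and $C_N$ with the following property. If $m\ge K_N$, there are weights $w_{ij}$, depending only on $m$ and $N$, such that under H1*

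$$(1-\eta)\sum_{i=0}^N\langle u_i,\Sigma u_i\rangle\le \operatorname{Var}\sum_{i=0}^N\langle u_i,Z_i\rangle\le(1+\eta)\sum_{i=0}^N\langle u_i,\Sigma u_i\rangle \tag{2.2}$$

*for all $u_0,\dots,u_N\in E$, provided that $\eta=C_N\,\alpha(\lfloor m/K_N\rfloor)<1$.*

The proof is in the Appendix. When $\eta=0$, the vectors $Z_0,\dots,Z_N$ are exactly independent and identically distributed.

For an operator $B\ge0$, let $\tau(B)$ be the sum of all its eigenvalues except the two largest. Define

$$S=\frac1N\sum_{i=1}^NZ_iZ_i^{\top},\qquad \lambda=\frac{\tau(S)}3,\qquad \hat A=\big[(S-\lambda N^{-1/2}I)_++\lambda I\big]^{-1},$$

where $(\cdot)_+$ replaces negative eigenvalues by zero. Our estimate is

$$\hat\theta=\bar Y+h(\bar Y),\qquad h(x)=-\frac{4\lambda\hat Ax}{\max(4,\langle x,\hat Ax\rangle)}, \tag{2.3}$$

with $h=0$ if $\lambda=0$. The number $N$ is an absolute constant, chosen in the proof of Theorem 3.1. Since $\lambda\hat A\le I$, we have $|h|^2\le4\lambda$. To estimate the derivative, we apply (2.3) to the slopes $DY^{(j)}$.

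**Remark 2.1.** The estimate (2.3) is a regularized positive-part relative of those in [2, 3]. It shrinks little along the directions of greatest variation, and acts like the James–Stein estimate along the others.

Below, $c$ and $C$ denote positive constants, absolute unless otherwise indicated, and $\|\cdot\|$ is the operator norm.

## 3. FINITE SAMPLE RESULTS

### A. One Loss

**Theorem 3.1.** *There are absolute constants $N$ and $K$ such that the following holds. Assume H1, $d\ge3$, $m\ge K$, and $\alpha(\lfloor m/K\rfloor)\le1/K$. Put $v=\operatorname{tr}\Sigma=\mathbb E|\bar Y-\theta|^2$ and $\tau=\tau(\Sigma)>0$. Then, for every $\theta$,*

$$\mathbb E|\hat\theta-\theta|^2\le v-\frac{\tau^2}{27\tau+9|\theta|^2}, \tag{3.1}$$

$$\mathbb E|\hat\theta-\theta|^2\le C\big(|\theta|^2+v\,e^{-cv/\|\Sigma\|}\big). \tag{3.2}$$

*Proof.* By Lemma 2.1, it suffices to prove both bounds under (2.2), for some absolute $N$ and $\eta>0$. The estimate is scale equivariant, so we may assume $\tau=3$. Put

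$$A=(\Sigma+I)^{-1},\qquad t=A^{1/2}\theta,\qquad \zeta=A^{1/2}Z_0,\qquad w=(9+|t|^2)^{-1}.$$

Let $\Delta=\mathbb E|\hat\theta-\theta|^2-v$. Since $|t|\le|\theta|$, (3.1) will follow from $\Delta\le-w$.

(a) *Known covariance.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put $f=\operatorname{tr}\Sigma A$. Since $\sum_{i\ge3}\sigma_i=3$,

$$\frac94\le\frac{2\sigma_3+3}{1+\sigma_3}\le f\le5 .$$

Let $\varphi(x)=\max(4,\langle x,Ax\rangle)$ and $h_0(x)=-4Ax/\varphi(x)$. Let $\Delta_0$ be the risk of $\bar Y+h_0(\bar Y)$ minus $v$. By Gaussian integration by parts [23], $\Delta_0$ is the expectation of $2\operatorname{tr}(\Sigma\nabla h_0)+|h_0|^2$ at $\bar Y$.

Where $\langle x,Ax\rangle<4$, this expression is $-2f+|Ax|^2\le-1/2$. Where $\langle x,Ax\rangle>4$, it is $(16-8f)/\varphi(x)$, because $A\Sigma A+A^2=A$. In both cases it is at most $-2/\varphi(x)$. Since $\mathbb E\varphi(\bar Y)\le9+|t|^2$, Jensen's inequality gives

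$$\Delta_0\le-2w. \tag{3.3}$$

We will show that $(\Delta-\Delta_0)/w\to0$ along any sequence of problems with $N\to\infty$ and $\eta\to0$. The dimension, $\theta$, $\Sigma$, and the joint law may all vary along the sequence.

(b) *Symmetrization.* Put

$$M=A^{-1/2}\hat AA^{-1/2},\qquad \psi_M(z)=\frac{Mz}{\max(4,\langle z,Mz\rangle)},$$

so that $h(x)=-4\lambda A^{1/2}\psi_M(A^{1/2}x)$. Changing the signs of all the $Z_i$ preserves their joint law and leaves $S$ unchanged. Hence $\Delta=\mathbb EF$, where

$$F=-4\lambda\langle\zeta,\psi_M(t+\zeta)-\psi_M(t-\zeta)\rangle+16\lambda^2|A^{1/2}\psi_M(t+\zeta)|^2 .$$

Likewise $\Delta_0=\mathbb EF_0$, where $F_0$ is obtained by setting $\lambda=1$ and $M=I$. We shall use that $A\le I$, and that the Gaussian vector $\zeta$ has bounded moments of every order, since $\mathbb E|\zeta|^2=f\le5$. For $z$ on the segment from $t-\zeta$ to $t+\zeta$,

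$$1+|t|^2\le2(1+|z|^2)(1+|\zeta|^2). \tag{3.4}$$

(c) *Convergence in probability.* For symmetric $B$, (2.2) and the variance formula for Gaussian quadratic forms give

$$\operatorname{Var}(\operatorname{tr}BS)\le8N^{-1}\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\rm HS}^2 . \tag{3.5}$$

Let $W=A^{1/2}(S-\Sigma)A^{1/2}$. Apply (3.5) with $B=A^{1/2}B'A^{1/2}$, and sum over an orthonormal basis of symmetric operators $B'$. This gives $\mathbb E\|W-\mathbb EW\|_{\rm HS}^2\le8f^2/N$. Also $\|\mathbb EW\|\le\eta$. Thus $\omega=\|W\|\to0$ in probability.

Let $\Pi$ project onto the first two eigenvectors of $\Sigma$, and put $\Pi^\perp=I-\Pi$. By (2.2) and (3.5), $\operatorname{tr}\Pi^\perp S\to3$ in probability.

Now $\tau(S)$ is the minimum of $\operatorname{tr}(I-\Pi')S$ over orthogonal projections $\Pi'$ of rank two. Given $\Pi'$, let $U$ project onto the sum of the ranges of $\Pi$ and $\Pi'$. Then

$$I-\Pi'=\Pi^\perp-(U-\Pi)+(U-\Pi').$$

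The projections $U-\Pi$ and $U-\Pi'$ have rank at most two. Moreover $y=\operatorname{tr}(U-\Pi)\Sigma\le3$, and $\operatorname{tr}(U-\Pi')\Sigma\ge y$. Since $\pm(S-\Sigma)\le\omega(\Sigma+I)$, for $\omega\le1$ we obtain

$$\operatorname{tr}(U-\Pi)S\le y+5\omega,\qquad \operatorname{tr}(U-\Pi')S\ge y-5\omega .$$

Therefore $\operatorname{tr}\Pi^\perp S-10\omega\le\tau(S)\le\operatorname{tr}\Pi^\perp S$, and $\lambda\to1$ in probability. Since

$$\|M^{-1}-I\|\le\omega+\lambda N^{-1/2}+|\lambda-1|,$$

the quantity $\epsilon=\|M-I\|+|\lambda-1|$ tends to zero in probability.

For $\epsilon\le1/2$, the definition of $\psi_M$ gives

$$|\lambda\psi_M(z)-\psi_I(z)|\le\frac{C\epsilon}{1+|z|}\quad\text{for all }z,\qquad \|\lambda\nabla\psi_M(z)-\nabla\psi_I(z)\|\le\frac{C\epsilon}{|z|^2}\quad\text{for }|z|\ge3 .$$

In the second bound, both denominators are the quadratic forms. Suppose that $|\zeta|\le r$. By (3.4), the first bound controls the second term of $F-F_0$ for all $t$. It also controls the first term when $|t|\le2r+6$. When $|t|>2r+6$, the segment lies in $\{|z|\ge|t|/2\}$, and the second bound applies. Hence $|F-F_0|\le C_r\epsilon w$, and $(F-F_0)/w\to0$ in probability.

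(d) *Uniform integrability.* The variable $T=\operatorname{tr}AS=N^{-1}\sum_{i=1}^N|A^{1/2}Z_i|^2$ has bounded moments of every order. Since $\Pi^\perp\le4A$, we have $\operatorname{tr}\Pi^\perp S\le4T$ and $\lambda\le2T$. Also $S\le TA^{-1}$. Hence $M^{-1}\le3TI$.

Let $\mu$ be the largest number such that $\Pi S\Pi\ge\mu\,\Pi\Sigma\Pi$. For every $u$,

$$\mu\langle\Pi u,\Sigma\Pi u\rangle\le2\langle u,Su\rangle+2\langle\Pi^\perp u,S\Pi^\perp u\rangle\le2\langle u,Su\rangle+8T|u|^2 .$$

Thus $\Sigma+I\le\{4+(2+8T)/\mu\}(S+I)$. For $N\ge4$ we also have

$$\lambda\hat A\le2\lambda(S+\lambda I)^{-1}\le2(1+\lambda)(S+I)^{-1}.$$

It follows that $\lambda\|M\|$ and $\|M^{-1}\|$ are both at most $\Lambda=C(1+T)^2(1+1/\mu)$, where we take $C\ge1$.

To bound $1/\mu$, form the $2\times N$ matrix $G$ of the coordinates of $Z_1,\dots,Z_N$ along the first two eigenvectors, with rows divided by $\sqrt{\sigma_1}$ and $\sqrt{\sigma_2}$. Then

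$$1/\mu\le N\operatorname{tr}(GG^\top)^{-1}=N(R_1^{-2}+R_2^{-2}),$$

where $R_k$ is the distance from row $k$ to the line spanned by the other row. For $\eta\le1/2$, (2.2) shows that each row, given the other, is Gaussian with covariance at least $I/2$. By Anderson's inequality [1], translating a centered Gaussian vector cannot increase the probability of a centered ball. Hence $R_k^2$ is stochastically larger than $\chi^2_{N-1}/2$. Each fixed moment of $1/\mu$, and so of $\Lambda$, is therefore bounded for large $N$.

Now $\max(4,\langle z,Mz\rangle)\ge(1+|z|^2)/(2\Lambda)$. The function $\psi_M$ is continuous, and off the ellipsoid $\langle z,Mz\rangle=4$ its derivative has norm at most $\|M\|/\max(4,\langle z,Mz\rangle)$. Thus

$$\lambda|\psi_M(z)|\le\frac{2\Lambda^2}{(1+|z|^2)^{1/2}},\qquad \lambda\|\nabla\psi_M(z)\|\le\frac{2\Lambda^2}{1+|z|^2}.$$

By (3.4), $|F|\le C\Lambda^4(1+|\zeta|^2)^2w$, and the same bound holds for $F_0$. So $(F-F_0)/w$ is bounded in $L^2$. Together with (c), this proves that $(\Delta-\Delta_0)/w\to0$.

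We can therefore fix absolute $N\ge25$ and $0<\eta\le1/100$ for which $|\Delta-\Delta_0|\le w$ always holds. Then (3.3) gives (3.1).

(e) *The oracle bound.* If $|\theta|^2\ge v/400$, (3.2) follows from (3.1). Assume that $|\theta|^2<v/400$.

By (2.2), the expectation of the Gram matrix $(\langle Z_i,Z_l\rangle)_{0\le i,l\le N}$ has its eigenvalues in $[0.99v,1.01v]$. A centered Gaussian vector $V$ with covariance $\Gamma$ satisfies [18, Lemma 1]

$$P\big(\big||V|^2-\operatorname{tr}\Gamma\big|>2(x\operatorname{tr}\Gamma^2)^{1/2}+2x\|\Gamma\|\big)\le2e^{-x}.$$

Apply this to the $Z_i$ and the $Z_i\pm Z_l$. Outside an event of probability at most $Ce^{-cv/\|\Sigma\|}$, the Gram matrix has its eigenvalues in $[0.98v,1.02v]$. In that case

$$\lambda\ge0.3v,\qquad \|S\|\le1.02v/N\le\lambda N^{-1/2},\qquad |\bar Y|^2\le1.2v\le4\lambda .$$

Hence $\hat A=I/\lambda$ and $\hat\theta=0$, and the loss is $|\theta|^2$. On the exceptional event, use $|\hat\theta-\theta|^2\le2|Z_0|^2+3\operatorname{tr}S$ and the Cauchy–Schwarz inequality. This proves (3.2). ∎

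### B. Two Losses, When the Dependence May Span the Sample

**Theorem 3.2.** *Suppose that $a(m-1)>0$ and that every eigenvalue of $Q$ has multiplicity at most two. There are two error laws $P_0$ and $P_1$ satisfying H1 and H2, the second with independent curves, such that the following holds. If a measurable estimate $\delta$ satisfies*

$$\mathbb E_{k,\theta}L_k(\delta)\le\mathbb E_{k,\theta}L_k(\bar Y)\qquad\text{for all }\theta\in E\text{ and }k=0,1, \tag{3.6}$$

*then $\delta=\bar Y$ almost everywhere. In particular, no estimate improves on $\bar Y$ for both losses.*

*Proof.* (a) *Two nearby covariances.* Put $\eta=\min(1,a(m-1))/4$. Choose $w_1,w_2\in E$ whose projections onto each eigenspace of $Q$ span that eigenspace. Choose distinct $t_1,\dots,t_d\in[1,1+\eta]$, and define

$$r_{ib}=(Q+t_iI)^{-1}w_b,\qquad \Sigma_1=\sum_{i,b}r_{ib}r_{ib}^\top,\qquad \Sigma_0=\sum_{i,b}t_i\,r_{ib}r_{ib}^\top .$$

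Let $q_l$ be the distinct eigenvalues of $Q$. The Cauchy matrix $(1/(q_l+t_i))_{l,i}$ has full row rank. So the span of the $r_{ib}$ contains the projections of $w_1$ and $w_2$ onto every eigenspace, and equals $E$. Therefore

$$0<\Sigma_1\le\Sigma_0\le(1+\eta)\Sigma_1 .$$

The essential property of this pair is that

$$R:=\Sigma_0+Q\Sigma_1=\sum_{i,b}(t_iI+Q)r_{ib}r_{ib}^\top=\sum_{b=1}^2w_b\Big(\sum_ir_{ib}\Big)^\top \tag{3.7}$$

has rank at most two.

(b) *Two error laws.* Under $P_1$, let the errors be independent $N(0,m\Sigma_1)$. Put $B=\Sigma_0-\Sigma_1$. Under $P_0$, let

$$\operatorname{Cov}(e^{(j)},e^{(l)})=m\Sigma_1\,1_{\{j=l\}}+B\,1_{\{|j-l|<m\}}. \tag{3.8}$$

For a finitely supported sequence $u=(u_j)$, write $[u]^2=m\sum_j\langle u_j,\Sigma_1u_j\rangle$. Since $0\le B\le\eta\Sigma_1$,

$$\Big|\sum_{|j-l|<m}\langle u_j,Bu_l'\rangle\Big|\le2\eta\,[u][u'].$$

Hence (3.8) is strictly positive definite, and linear forms in disjoint sets of curves have correlation at most $2\eta/(1-2\eta)\le4\eta$. For jointly Gaussian families, the maximal correlation of the generated $\sigma$-fields equals that of their linear forms [17]. Thus $\alpha(k)\le4\eta\le a(k)$ for $k<m$, while $\alpha(k)=0$ for $k\ge m$. Both laws satisfy H1 and H2.

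Within the sample, $P_0$ is obtained from $P_1$ by adding one independent $N(0,B)$ vector to all the curves. So the residuals $V=(Y^{(j)}-\bar Y)_j$ have the same law $\nu$ in both models. Under $P_k$, the average $X=\bar Y$ is $N(\theta,\Sigma_k)$ and is independent of $V$.

(c) *Two priors.* Write $\delta=X+h(X,V)$. By (3.7), there is an orthogonal projection $\Pi$ of rank two with $R=R\Pi$. Fix $s_0>\|\Sigma_0\|$, and for $s\ge s_0$ put

$$\Gamma_s=s\Pi+s_0(I-\Pi).$$

In model $k$, give $\theta$ the prior $N(0,\Gamma_s-\Sigma_k)$. In both models $(X,V)$ then has law $N(0,\Gamma_s)\otimes\nu$. In model $k$,

$$\mathbb E(X-\theta\mid X,V)=\Sigma_k\Gamma_s^{-1}X .$$

By (3.6) with $k=0$, we have $\mathbb E|h|^2\le4\operatorname{tr}\Sigma_0<\infty$. Integrate the two inequalities (3.6) against their priors and add them:

$$\mathbb E\big[|h|^2+\langle h,Qh\rangle+2\langle h,R\Gamma_s^{-1}X\rangle\big]\le0 .$$

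Put $z=\Pi X$, so that $R\Gamma_s^{-1}X=Rz/s$. Let $\mu$ be the product of Lebesgue measure for $z\in\mathbb R^2$, the law $N(0,s_0I)$ for $(I-\Pi)X$, and $\nu$. We obtain

$$\int|h|^2e^{-|z|^2/2s}\,d\mu\le2\|R\|\int|h|\,\frac{|z|}{s}\,e^{-|z|^2/2s}\,d\mu . \tag{3.9}$$

Since $\int|z|^2s^{-2}e^{-|z|^2/2s}\,d\mu=4\pi$, the Cauchy–Schwarz inequality bounds the left side by $16\pi\|R\|^2$. By monotone convergence, $h\in L^2(\mu)$.

Now split the integral on the right of (3.9) at $|z|=r$. The part over $|z|\le r$ tends to zero as $s\to\infty$. The other part is at most $(4\pi\int_{|z|>r}|h|^2d\mu)^{1/2}$. Letting $s\to\infty$ and then $r\to\infty$ gives $\int|h|^2d\mu=0$. Finally, $\mu$ is equivalent to Lebesgue measure on the sample space. ∎

Step (c) is Blyth's method [6], with a different prior and a different error law for each loss. Identity (3.7) is an instance of the low displacement rank of Cauchy-like matrices; see [16].

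**Corollary 3.1.** *Suppose that $m\ge K$, $a(\lfloor m/K\rfloor)\le1/K$, and $a(m-1)>0$. Then $\bar Y$ can be improved for both $L_0$ and $L_1$ if and only if $Q$ has an eigenvalue of multiplicity at least three.*

*Proof.* Necessity is Theorem 3.2. For sufficiency, let $q$ be such an eigenvalue. Apply (2.3) to the projections of the data onto its eigenspace, and keep the average on the orthogonal complement. The projected errors satisfy H1 and H2. By (3.1), the $L_0$ risk decreases strictly. The $L_1$ risk decreases by $q$ times the same amount. ∎

For $Q=I$, this is Stein's condition $d\ge3$.

**Remark 3.1.** Some uniform mixing bound is needed even for one loss. Take independent coordinates, each with covariance $I-(1-t)\mathbf 1\mathbf 1^\top/m$ across the sample, where $0<t\le1$. This positive definite Toeplitz matrix is the covariance of $m$ consecutive terms of a stable Gaussian autoregression, which is mixing. The law of $V$ does not depend on $t$, and $\bar Y$ has covariance $(t/m)I$. Suppose that $\bar Y+h$ is never worse than $\bar Y$ for $L_0$ in all these models. The prior $N(0,(1-t/m)I)$ then gives $\mathbb E|h|^2\le4td/m$, under a law which does not depend on $t$. Hence $h=0$ almost everywhere.

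### C. Two Losses, When the Dependence Has a Known Short Range

The proof of Theorem 3.2 changes the covariance of the average without changing the law of the residuals. When the error in the average has exact replicates, this is impossible, and the conclusion is reversed. We enlarge $K$, if necessary, so that $K\ge K_{42}$.

**Theorem 3.3.** *Assume H1, and suppose that $Q$ has at least five positive eigenvalues, counted with multiplicity. Consider either of the following cases:*

(i) *the curves are independent and $m\ge43$;*

(ii) *$m\ge K$ and $\alpha(\lfloor m/K\rfloor)=0$.*

*In each case there is an estimate whose risks for $L_0$ and $L_1$ are both strictly smaller than those of $\bar Y$, for every $\theta$ and every such error law.*

*Proof.* In both cases there are contrasts $Z_1,\dots,Z_{42}$ such that $Z_0,\dots,Z_{42}$ are independent and identically distributed. In case (i) use scaled orthogonal contrasts, and in case (ii) use Lemma 2.1.

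We change the average only on the span of five orthonormal eigenvectors of $Q$ with positive eigenvalues. So we may take $E=\mathbb R^5$ and $Q=\operatorname{diag}(q_1,\dots,q_5)>0$. Put $Q_0=I$ and $Q_1=Q$. In this proof, constants may depend on $Q$.

(a) *A polynomial shrinkage matrix.* Put $\Sigma_*=Q^{1/2}\Sigma Q^{1/2}$. Let $B_0$ be the coefficient of $s^2$ in the adjugate of $\Sigma+s\Sigma_*$, and let $B_1=Q^{1/2}B_0Q^{1/2}$. Their entries are homogeneous polynomials of degree four in the entries of $\Sigma$.

Write $\Sigma=GG^\top$ and $\Sigma_*=G\operatorname{diag}(y_1,\dots,y_5)G^\top$. Let $e_r$ be the $r$th elementary symmetric function of the $y_l$, and let $e_r^{(i)}$ be the same function with $y_i$ omitted. Then

$$G^\top B_0G=\det\Sigma\cdot\operatorname{diag}(e_2^{(1)},\dots,e_2^{(5)}).$$

We have

$$\sum_ie_2^{(i)}=3e_2,\qquad e_2^{(i)}\le e_2,\qquad \sum_iy_ie_2^{(i)}=3e_3,\qquad y_ie_2^{(i)}\le e_3 .$$

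With $b_0=e_2\det\Sigma$ and $b_1=e_3\det\Sigma$, these relations give

$$\operatorname{tr}B_k\Sigma=3b_k,\qquad B_k\le b_k\Sigma^{-1},\qquad k=0,1. \tag{3.10}$$

Since $\prod_iy_i=\det Q$, the arithmetic–geometric mean inequality gives $b_k\ge c\det\Sigma$.

Define a matrix $M$, which in general is not symmetric, by

$$M_{il}=\frac{2\sqrt{q_l}}{\sqrt{q_i}+\sqrt{q_l}}\,(B_0)_{il}.$$

The symmetric part of $Q_kM$ is $B_k$, for both $k=0$ and $k=1$. Put $\varphi(x)=x^\top\Sigma^{-1}x$ and $H(x)=-Mx/\varphi(x)$. In dimension five, $H$ is weakly differentiable with locally integrable gradient. Writing $X=\bar Y$, Gaussian integration by parts and (3.10) give

$$\mathbb E\langle Z_0,Q_kH(X)\rangle=\mathbb E\Big[-\frac{\operatorname{tr}B_k\Sigma}{\varphi(X)}+\frac{2X^\top B_kX}{\varphi(X)^2}\Big]\le-c\det\Sigma\;\mathbb E\frac1{\varphi(X)}. \tag{3.11}$$

The last expectation is finite and positive.

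(b) *Estimating the factors.* We use three disjoint groups of contrasts.

First let $S_1=\sum_{i=1}^5Z_iZ_i^\top$. For fixed $x\ne0$, the ratio $\varphi(x)/x^\top S_1^{-1}x$ is $\chi^2_1$ [19, Section 3.2]. So $1/x^\top S_1^{-1}x$ has mean $1/\varphi(x)$ and second moment $3/\varphi(x)^2$.

Next, in each monomial of $M$, replace the four entries of $\Sigma$ by the corresponding entries of $Z_6Z_6^\top,\dots,Z_9Z_9^\top$, one from each. The resulting matrix satisfies $\mathbb E\hat M=M$ and $\mathbb E\|\hat M\|^2\le C\|\Sigma\|^8$.

Finally put

$$S_2=\sum_{i=10}^{42}Z_iZ_i^\top,\qquad \hat\gamma=\frac{\det S_2}{(\operatorname{tr}S_2)^9},\qquad \gamma=\frac{\det\Sigma}{\|\Sigma\|^9}.$$

The matrix $W=\Sigma^{-1/2}S_2\Sigma^{-1/2}$ is standard Wishart with 33 degrees of freedom. In an eigenbasis of $\Sigma$ beginning with its leading eigenvector,

$$\gamma\,\frac{\det W}{(\operatorname{tr}W)^9}\le\hat\gamma\le\gamma\,\frac{\det W}{W_{11}^9}.$$

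By Bartlett's decomposition [19, Section 3.2], $\det W/W_{11}$ is a product of independent chi-square variables and is independent of $W_{11}\sim\chi^2_{33}$. Also $\mathbb EW_{11}^{-16}<\infty$. Hence $\mathbb E\hat\gamma\ge c\gamma$ and $\mathbb E\hat\gamma^2\le C\gamma^2$.

(c) *The estimate.* Take

$$\delta=X+h,\qquad h=-\kappa\,\hat\gamma\,\frac{\hat MX}{X^\top S_1^{-1}X}.$$

By independence, $\mathbb E(h\mid X)=\kappa(\mathbb E\hat\gamma)H(X)$. Since $|X|^2\le\|\Sigma\|\varphi(X)$,

$$\mathbb E(|h|^2\mid X)\le\frac{C\kappa^2\gamma^2\|\Sigma\|^9}{\varphi(X)}=\frac{C\kappa^2\gamma\det\Sigma}{\varphi(X)} .$$

By (3.11), each of the two risk differences is at most

$$\kappa\gamma\det\Sigma\,(C\kappa-c)\;\mathbb E\frac1{\varphi(X)} .$$

This is negative for a small $\kappa>0$ depending only on $Q$. ∎

**Remark 3.2.** If $\Sigma$ is known, adding a small multiple of $H(\bar Y)$ reduces both risks, whatever the dependence. So when $Q$ has five positive eigenvalues and $m\ge43$, the obstruction in Theorem 3.2 needs both the unknown covariance and the dependence.

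## 4. CURVES AND THEIR DERIVATIVES

We return to (1.1) and the losses (2.1).

**Theorem 4.1.** *Let $a(k)\downarrow0$, and consider the errors satisfying H1 and H2. There is an $m_0$, depending only on $a$, such that for all $m\ge m_0$ and all designs with $n\ge6$ points:*

(i) *the average can be improved for the curve loss $L_0$ alone, and for the derivative loss $L_1$ alone;*

(ii) *it can be improved for both losses if and only if $a(k)=0$ for some $k$.*

*If $a$ never vanishes, improvement for both losses is impossible for every $m\ge2$ and $n\ge2$.*

*Proof.* Choose $m_0\ge K$ such that $a(\lfloor m_0/K\rfloor)\le1/K$, and such that this value is zero if $a$ eventually vanishes.

For (i), apply Theorem 3.1 to the curves or to their slopes. In the second case, take a curve with the estimated slopes.

Put $\kappa_i=p_i'/(x_{i+1}-x_i)^2$ for $1\le i<n$, and $\kappa_0=\kappa_n=0$. The equation $Qu=qu$ reads

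$$\kappa_{i-1}(u_i-u_{i-1})-\kappa_i(u_{i+1}-u_i)=qp_iu_i,\qquad 1\le i\le n.$$

Thus $u_1$ determines $u$, and every eigenvalue is simple. The kernel consists of the constants, so there are $n-1$ positive eigenvalues. Theorems 3.2 and 3.3 now give the remaining assertions. ∎

The impossibility also holds for the true derivative of fully observed curves. Let $\mathcal H$ be the Sobolev space on $[0,1]$, with squared norm $\int u^2+\int u'^2$.

**Proposition 4.1.** *Suppose that $a(m-1)>0$, and let $\delta:\mathcal H^m\to\mathcal H$ be continuous. Suppose that its risks for $\int(\delta-g)^2$ and $\int(\delta'-g')^2$ are at most those of $\bar Y$, for every $g\in\mathcal H$ and every stationary centered Gaussian error sequence in $\mathcal H$ satisfying H2. Then $\delta=\bar Y$.*

*Proof.* Let $r_t(x)=\cosh(\sqrt t\,x)$. Integration by parts gives the analogue of (3.7):

$$t\int r_th+\int r_t'h'=r_t'(1)h(1),\qquad h\in\mathcal H.$$

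Take distinct $t_1,\dots,t_d\in[1,1+\eta]$, with $d\ge2$ and $\eta$ as in the proof of Theorem 3.2. Restrict $g$ and the errors to the span $E$ of the $r_{t_i}$. In the coordinates of this basis, use the error laws and priors of that proof, with $\Sigma_1=I$ and $\Sigma_0=\operatorname{diag}(t_i)$. For $h=\delta-\bar Y$, adding the two risk inequalities gives

$$\mathbb E\Big[\|h\|_{\mathcal H}^2+2h(1)\sum_ir_{t_i}'(1)(\Gamma_s^{-1}X)_i\Big]\le0 .$$

Since $|h(1)|\le2\|h\|_{\mathcal H}$, we obtain (3.9), with $R$ the row vector $(2r_{t_i}'(1))_i$. So $h=0$ almost everywhere on $E^m$, and everywhere on $E^m$ by continuity.

It remains to see that the union of these spaces $E$ is dense. The map $t\mapsto r_t$ is entire. Hence the closed span of $\{r_t:1\le t\le1+\eta\}$ contains its Taylor coefficients at zero, and so all even polynomials. These are dense in $\mathcal H$, because they include the constants and the odd polynomials are dense in $L^2[0,1]$. ∎

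**Example 4.1 (annual cycles and surfaces).** Suppose that $a(m-1)>0$. For a periodic mean, add to $L_1$ a term for the slope between the last point and the first. An eigenvector is then determined by $(u_1,u_2)$, so Theorem 3.2 still applies.

Surfaces can behave differently. On an $r\times r$ square grid with equal weights, the squared numerical gradient has eigenvalues proportional to

$$4-2\cos(\pi i/r)-2\cos(\pi l/r),\qquad 0\le i,l<r .$$

The $r-1$ pairs with $i+l=r$ give the same eigenvalue. For $r\ge4$, and under the conditions of Corollary 3.1, one estimate improves both the surface and its gradient.

**Example 4.2 (size of the separate gain).** Split the space of slopes into dyadic blocks of an orthonormal basis, as in blockwise Stein estimation [9]. Apply (2.3) on each block of dimension at least three, and keep the average on the others. Under the assumptions of Theorem 3.1, this smoother is never worse than $D\bar Y$, whatever the correlation between blocks.

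Suppose now that the covariance of $D\bar Y$ has its eigenvalues in $[1/(\kappa m),\kappa/m]$. This holds for independent Brownian errors when $x_i=i/n$ and $p_i'=1/n$. Suppose also that the coefficients $\beta_k$ of $D\theta$ satisfy $\sum k^{2s}\beta_k^2\le1$ for some $s>0$. Summing (3.1) and (3.2) over the blocks bounds the risk by

$$C\sum_{b\ge0}\min\big(2^{-2sb},\kappa2^b/m\big)+C_\kappa/m\le C_{s,\kappa}\,m^{-2s/(2s+1)} .$$

The risk of $D\bar Y$ is at least $(n-1)/(\kappa m)$. The ratio of the two risks therefore tends to zero as $n\to\infty$, although the smoother uses neither $s$ nor $\kappa$.

## APPENDIX

We prove Lemma 2.1. The use of contrasts that reproduce an unknown variance goes back to Scheffé [20]. Here they must reproduce both the long-run variance and the edge effect, since either may dominate the variance of the average.

(a) *The weights.* Choose $J\ge3$ so large that $K_N=N(J+1)+3$ satisfies $40/J^2\le1/K_N$. Let $\ell=\lfloor m/K_N\rfloor$, so that $1/K_N\le2\ell/m\le2/K_N$.

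On nonzero vectors $\beta\in\mathbb R^J$ with zero sum, extended by $\beta_0=\beta_{J+1}=0$, consider the quotient

$$\sum_{b=0}^J(\beta_{b+1}-\beta_b)^2\Big/\sum_{b=1}^J\beta_b^2 .$$

At $\beta_b=\sin(2\pi b/(J+1))$ it equals $4\sin^2(\pi/(J+1))\le40/J^2$. At $(1,-1,0,\dots,0)$ it equals $3$. By connectedness it takes the value $2\ell/m$. After scaling, we obtain a vector with

$$\sum_b\beta_b=0,\qquad \ell\sum_b\beta_b^2=m,\qquad \sum_b(\beta_{b+1}-\beta_b)^2=2. \tag{A.1}$$

Divide the first $K_N\ell$ curves into batches of length $\ell$. Leave two batches unused at each end. Divide the rest into $N$ groups of $J$ consecutive batches, with one unused batch between neighboring groups. Let $w_{ij}=\beta_b/m$ if curve $j$ lies in batch $b$ of group $i$, and $w_{ij}=0$ otherwise.

(b) *The variance of a sum is almost affine in its length.* Two centered Gaussian variables with correlation $r$ are both positive with probability $1/4+\arcsin(r)/2\pi$. Hence linear forms on opposite sides of a gap of at least $\ell$ curves have correlation at most $\rho=2\pi\alpha(\ell)$ in absolute value. Taking $C_N\ge4\pi$, we may assume that $\rho\le1/2$.

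Write $T(r,s]=\sum_{r<j\le s}e^{(j)}$. Fix $u\in E$, and let $U(r)=\operatorname{Var}\langle u,T(0,r]\rangle$, so that $U(m)=m^2\langle u,\Sigma u\rangle$. For $r\le m-\ell$, the identity

$$T(0,r]-T(m,m+r]=T(0,m]-T(r,m+r]$$

gives $2(1-\rho)U(r)\le4U(m)$, and so $U(r)\le4U(m)$. Splitting a longer interval into two, we obtain

$$U(r)\le16U(m),\qquad 0\le r\le m. \tag{A.2}$$

Let $f(r)=U(\ell+r)-U(\ell)$. Then $f(r+s)-f(r)-f(s)$ is twice the covariance of two sums of lengths $r$ and $s$, separated by a gap $\ell$. For $0\le r,s\le m$, its absolute value is at most $\epsilon=32\rho U(m)$.

We now use the doubling argument of Hyers [14]. The function $F(r)=f(r)-rf(m)/m$ is additive up to the same error, and $F(m)=0$. Let $r_*$ maximize $|F|$ on $\{0,\dots,m\}$. Then

$$2|F(r_*)|\le|F(2r_*)|+\epsilon\le|F(r_*)|+2\epsilon,$$

where we write $2r_*=m+(2r_*-m)$ if $2r_*>m$. Thus $|F|\le2\epsilon$ on $\{0,\dots,m\}$. Consequently there are numbers $b_0,b_1$, depending on $u$, such that

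$$|U(r)-b_0-b_1r|\le64\rho U(m),\qquad \ell\le r\le m. \tag{A.3}$$

(c) *Variances.* Put $d_b=\beta_{b+1}-\beta_b$ for $0\le b\le J$. These numbers have zero sum. Summation by parts gives, for $i\ge1$,

$$m^2\operatorname{Var}\langle u,Z_i\rangle=-\sum_{b<b'}d_bd_{b'}\,U\big((b'-b)\ell\big).$$

If $U(r)$ is replaced by $1$, the right side becomes $\frac12\sum d_b^2=1$. If it is replaced by $r$, we are in the case of white noise, and the right side becomes $\ell\sum\beta_b^2=m$. Since $(\sum|d_b|)^2\le2(J+1)$, (A.3) gives

$$\big|\operatorname{Var}\langle u,Z_i\rangle-\langle u,\Sigma u\rangle\big|\le64(J+2)\rho\,\langle u,\Sigma u\rangle. \tag{A.4}$$

(d) *Covariances.* We claim that, for $0\le i<l\le N$,

$$|\operatorname{Cov}(\langle u,Z_i\rangle,\langle u',Z_l\rangle)|\le C\rho\,\langle u,\Sigma u\rangle^{1/2}\langle u',\Sigma u'\rangle^{1/2}, \tag{A.5}$$

where $C$ depends only on $N$. For $i\ge1$, this follows from (A.4) and the gap between the groups.

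For $i=0$, use $\sum\beta_b=0$ to write $mZ_l$ as a linear combination of differences $T_{b+1}-T_b$ of adjacent batch sums in group $l$. The coefficients are, up to sign, partial sums of $\beta$. They are bounded in terms of $N$, since $\sum\beta_b^2\le2K_N$. By stationarity,

$$\operatorname{Cov}\big(T(0,m],\,T_{b+1}-T_b\big)=\operatorname{Cov}\big(T(-\ell,0]-T(m-\ell,m],\,T_b\big).$$

Both intervals on the right are separated from the batch of $T_b$ by at least $\ell$ curves. So (A.2) gives (A.5).

Summing (A.4) and (A.5) proves (2.2), with $\eta=C_N\alpha(\ell)$. ∎

## REFERENCES

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

[2] Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4**, 223–226.

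[3] Berger, J., Bock, M. E., Brown, L. D., Casella, G., and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **5**, 763–771.

[4] Berger, M., and Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.

[5] Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[6] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

[7] Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* **70**, 417–427.

[8] Cai, T. T., and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**, 2330–2355.

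[9] Cavalier, L., and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10**, 247–282.

[10] Chételat, D., and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* **40**, 3137–3160.

[11] Fraiman, R., and Pérez Iribarren, G. (1991). Nonparametric regression estimation in models with weak error's structure. *J. Multivariate Anal.* **37**, 180–196.

[12] Gleser, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **14**, 1625–1633.

[13] Hart, J. D., and Wehrly, T. E. (1986). Kernel regression estimation using repeated measurements data. *J. Amer. Statist. Assoc.* **81**, 1080–1088.

[14] Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Nat. Acad. Sci. U.S.A.* **27**, 222–224.

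[15] James, W., and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361–379.

[16] Kailath, T., and Sayed, A. H. (1995). Displacement structure: Theory and applications. *SIAM Rev.* **37**, 297–386.

[17] Kolmogorov, A. N., and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5**, 204–208.

[18] Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

[19] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley, New York.

[20] Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the $t$-distribution. *Ann. Math. Statist.* **14**, 35–44.

[21] Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions. *J. Amer. Statist. Assoc.* **75**, 973–976.

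[22] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197–206.

[23] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[24] Taniguchi, M., and Hirukawa, J. (2005). The Stein–James estimator for short- and long-memory Gaussian processes. *Biometrika* **92**, 737–746.
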